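# Functional Direct Binomial Regression with Non-Gaussian Scores: A Central Limit Theorem up to the Existence Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference in functional direct binomial regression for right-censored competing risks data rests on a normal limit for a quadratic form in the estimation error. Zheng et al. (2026) state this limit for $p_n=o(n^{1/4})$ basis functions. This article proves a normal limit for the same quadratic form that allows $p_n/n$ to approach any value below an explicit threshold $\kappa^*$. Above the threshold the estimator fails to exist, with probability tending to one. The orthonormalized scores are assumed independent beyond a finite block, and they may be skewed, discrete and differently distributed. The centering and the variance are explicit and include the effect of the Kaplan–Meier weights. The logit, probit and complementary log-log links are covered. We also show that, under censoring, the usual chi-square calibration can be off by a constant factor even when $p_n$ is small.

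## 1 Introduction

This paper asks how many basis functions can be retained when a cumulative incidence probability is regressed on a curve. Zheng et al. (2026) extended the direct binomial model of Scheike et al. (2008) to functional predictors and fitted it by inverse probability of censoring weighting (IPCW). With $p_n$ basis scores, $L$ scalar covariates and $d=p_n+L+1$, their main theorem states that, for $p_n=o(n^{1/4})$,
$$\frac{Q_n-d}{\sqrt{2d}}\xrightarrow{d}N(0,1),\qquad Q_n=n(\hat\gamma-\gamma_0)^\top\Theta(\hat\gamma-\gamma_0).\tag{1}$$
The uncensored version is due to Müller and Stadtmüller (2005).

Much is known about regression in growing dimension. For likelihood ratio statistics, chi-square calibration extends to dimensions $o(n^{2/3})$ in regular exponential families (Portnoy, 1988), and this boundary is sharp in Gaussian logistic regression (Chardon et al., 2026). When the dimension is proportional to $n$, the error converges to a constant determined by a nonlinear system (El Karoui et al., 2013; Thrampoulidis et al., 2018; Sur and Candès, 2019). The existence threshold is known for Gaussian and elliptical covariates (Candès and Sur, 2020; Tang and Ye, 2020; Koriyama and Bellec, 2025). Many such first-order limits carry over to non-Gaussian designs (Oymak and Tropp, 2018; Montanari and Saeed, 2022; Han and Shen, 2023).

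Less is known about fluctuations around these limits, which is what (1) concerns. Guo and Cheng (2022) treat quadratic functionals of least squares. Louart (2026) proves a central limit theorem for linear functionals of quadratically regularized estimators. Park and Lee (2026) study inference for the prediction error of logistic regression with Gaussian predictors. We know of no limit law for the quadratic error of an unpenalized binary regression with proportionally many non-Gaussian covariates, even without censoring.

We prove such a law for the IPCW estimator, up to the point at which the estimator ceases to exist. The main step shows that high-order scores can be replaced by Gaussian noise without changing the fluctuations of $Q_n$. This requires a relative precision of $o(p_n^{-1/2})$, whereas first-order universality requires only $o(1)$. We reach it without matching third or fourth moments.

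Section 2 describes the model, Section 3 states the results, and Section 4 discusses their limitations. The assumptions and all proofs are in the Appendix.

## 2 Model and Estimation

### 2.1 The Functional Direct Binomial Model

Let $T$ be the event time, $D$ its cause, $Z\in\mathbb R^L$ the scalar covariates, and $X$ a square-integrable random curve with centered scores $\varepsilon_1,\varepsilon_2,\dots$ in a fixed orthonormal basis. For a horizon $t_0$, put $Y=I(T\le t_0,D=1)$. The model is
$$P(Y=1\mid Z,X)=g(\eta),\qquad \eta=\theta_0+\theta^\top Z+\sum_{j\ge1}\beta_j\varepsilon_j,\qquad \sum_j\beta_j^2<\infty .$$
Truncation at $p_n$ gives $V=(1,Z,\varepsilon_1,\dots,\varepsilon_{p_n})$ and $\gamma_0=(\theta_0,\theta,\beta_1,\dots,\beta_{p_n})$. All vectors are columns.

### 2.2 Estimation

Let $C$ be the censoring time, $G(t)=P(C>t)$, $\tilde T=T\wedge C$, $w=I(T\wedge t_0\le C)$ and $W=w/G(T\wedge t_0)$. We call a subject with $w=1$ *uncensored*. From $n$ independent subjects, form the Kaplan–Meier estimator $\hat G$ and the weights $\hat W_i=w_i/\hat G(\tilde T_i\wedge t_0-)$. Put
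$$\ell(y,t)=-y\log g(t)-(1-y)\log\{1-g(t)\},\qquad \mathcal L(\gamma)=\sum_i\hat W_i\,\ell(Y_i,V_i^\top\gamma).$$
The estimator $\hat\gamma$ of Zheng et al. solves
$$\nabla\mathcal L(\gamma)=0.\tag{2}$$
With $\iota=g'^2/\{g(1-g)\}$, the matrix in (1) is
$$\Theta=I_0\Gamma_0^{-1}I_0,\qquad I_0=E\{\iota(\eta)VV^\top\},\qquad \Gamma_0=E\{\iota(\eta)VV^\top/G(T\wedge t_0)\}.$$
They write these matrices with a sample-dependent function $G^\dagger=G+O_p(n^{-1/2})$. We use its deterministic limit $G$. Put $Q(\gamma)=n(\gamma-\gamma_0)^\top\Theta(\gamma-\gamma_0)$, so that $Q_n=Q(\hat\gamma)$.

Let $x=(x_1,x_2,\dots)$ be the Gram–Schmidt orthonormalization of $1,Z_1,\dots,Z_L,\varepsilon_1,\varepsilon_2,\dots$ in $L^2(P)$. Since $Q_n$ is invariant under linear changes of coordinates, we take $V=(x_1,\dots,x_d)$ from now on and express $\hat\gamma$, $\gamma_0$ and $\Theta$ in these coordinates.

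## 3 Asymptotic Properties and Inference

Assumptions A.1–A.4 are listed in Section A.1.

### 3.1 Asymptotic Properties

We measure the influence of the high-order scores by
$$\Delta_k=\mathcal I_k+\sup_{l\ge k-L-1}E\Big(\sum_{j>l}\beta_j\varepsilon_j\Big)^2.$$
Here $\mathcal I_k$ is the expected Kullback–Leibler divergence of the law of $O=(T\wedge t_0,Y)$ given $x$ from its law given $x_1,\dots,x_k$. Assumption A.4 provides a level $k=k_n=o(p_n^{1/3})$ at which $\Delta_k$ is small. This level is used only in the analysis, not by the estimator. Put
$$m=d-k,\quad h=\sqrt{m/n},\quad u=(x_1,\dots,x_k),\quad \gamma_0=(a_0,b_0)\in\mathbb R^k\times\mathbb R^m.$$
Let $z\sim N(0,1)$ be independent of everything else, and let $s=1-2Y$. The threshold is
$$\kappa^*=\inf_{a\in\ell^2}E\big[w\{s(x^\top a+z)\}_+^2\big].$$
It satisfies $0<\kappa^*\le P(w=1)/2$.

Let $\psi(t)=W\ell'(Y,t)$. For $\lambda\ge0$ define $\Psi(o,\lambda)=\psi(t)$, where $t+\lambda\psi(t)=o$. Its derivative in $o$ is $\dot\Psi=\psi'(t)/\{1+\lambda\psi'(t)\}$. With $\Psi$ evaluated at $(u^\top a+rz,\lambda)$, consider the following weighted form of the Sur–Candès system in $(a,r,\lambda)\in\mathbb R^k\times(0,\infty)^2$:
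$$E(u\Psi)=0,\qquad \lambda E(z\Psi)=h^2r,\qquad \lambda^2E\Psi^2=h^2r^2.\tag{3}$$
At its solution put
$$\vartheta_n=(\alpha,\rho,\tau)=\Big(\frac{a-a_0}{h},\frac rh,\frac{\lambda}{h^2}\Big),\qquad \nu=\frac\rho\tau,\qquad q=\lambda\dot\Psi .$$
Let $\Theta_{11}$ be the leading $k\times k$ block of $\Theta$, and let $\bar\theta=\{E\iota(\eta)\}^2/E\{\iota(\eta)/G(T\wedge t_0)\}$. The centering is
$$M_n=m\,(\alpha^\top\Theta_{11}\alpha+\bar\theta\rho^2).$$

For the variance, put $f=(u,z,-h\Psi)$, $\mathbf n=(0_k,1,-\nu)$ and
$$J=E(\dot\Psi ff^\top)-\tau^{-1}\mathbf n\mathbf n^\top,\qquad \mathbf y=2J^{-1}(\Theta_{11}\alpha,\bar\theta\rho,0).$$
Using the censoring martingale $M^C(t)=I(C\le t,C<T)+\log G(t\wedge\tilde T)$, define
$$\chi=\Big(u\Psi,\;z\Psi-h\nu,\;\tfrac h2(\nu^2-\Psi^2)\Big),\qquad \chi^G=\int_0^{t_0}\frac{E\{(1-q)\Psi f\,I(\tilde T>t)\}}{P(\tilde T\ge t)}\,dM^C(t),$$
$$\sigma_n^2=\operatorname{Var}\{\mathbf y^\top(\chi+\chi^G)\}-\tfrac12\{\mathbf y^\top(0_k,2\nu,-\nu^2)\}^2 .$$
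The term $\chi^G$ accounts for the estimation of $G$.

**Theorem 3.1.** *Under Assumptions A.1–A.4, suppose that $\limsup p_n/n<\kappa^*$. Then (3) has exactly one solution for large $n$, and $\sigma_n^2$ is bounded away from zero and infinity. With probability tending to one, (2) has exactly one solution, and*
$$\frac{n(\hat\gamma-\gamma_0)^\top\Theta(\hat\gamma-\gamma_0)-M_n}{\sigma_n\sqrt{p_n+L+1}}\xrightarrow{d}N(0,1).$$

The constant $\kappa^*$ cannot be increased for any model in the class.

**Theorem 3.2.** *Under Assumptions A.1–A.4, suppose that $p_n/n\to\kappa\in(\kappa^*,\infty)$. Then, with probability tending to one, (2) has no solution.*

**Remark 1.** Suppose that the law of $O$ given $x$ is $P_\eta$, where
$$\mathrm{KL}(P_t\|P_{t'})\le Ke^{K(|t|+|t'|)}(t-t')^2.$$
Then $\mathcal I_k$ is bounded by a multiple of the second term of $\Delta_k$. If $\Delta_k$ vanishes eventually or decays geometrically, Assumption A.4 holds whenever $p_n$ grows at least like some power of $n$. If $\Delta_k=O(k^{-A})$, it holds for $p_n\ge n^{6/(2A+3)+\epsilon}$. Hence $A>3/2$ suffices in the proportional regime. Independent scores with $\operatorname{Var}\varepsilon_j=j^{-2}$ and $\beta_j=j^{-2}$ give $A=5$.

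### 3.2 Inference

For smaller $p_n$ the normalization simplifies, and it can be compared with (1). Put
$$\omega=\frac{E\{\ell'(Y,\eta)^2/G(T\wedge t_0)\}}{E\{\iota(\eta)/G(T\wedge t_0)\}}.$$

**Corollary 3.3.** *Under Assumptions A.1–A.4, if $p_n=o(n)$, then $\sigma_n^2\to2\omega^2$ and $M_n=\omega d+O(d^2/n)+o(\sqrt d)$. In particular, for $p_n=o(n^{2/3})$,*
$$\frac{Q_n-\omega d}{\omega\sqrt{2d}}\xrightarrow{d}N(0,1),$$
*and (1) holds if and only if $\omega=1$.*

**Remark 2.** Without censoring, $\omega=1$. With censoring, the weight is correlated with the squared residual, as the fixed-dimensional IPCW variance already reflects (Blanche et al., 2023). For example, take one cause, an event time independent of the covariates, and a strictly decreasing $G$. Put $\mu=EY$, $A_1=E\{1/G(T)\mid Y=1\}$ and $A_0=1/G(t_0)>A_1$. Then
$$\omega=\frac{(1-\mu)A_1+\mu A_0}{\mu A_1+(1-\mu)A_0},$$
which differs from one unless $\mu=1/2$. The statistic in (1) then diverges, and the ellipsoid calibrated by (1) has limiting coverage zero or one. So (1) needs either the factor $\omega$ or an assumption that forces $\omega=1$.

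## 4 Discussion

Theorem 3.1 moves the admissible truncation level from $o(n^{1/4})$ to any fraction of $n$ below $\kappa^*$, and Theorem 3.2 shows that no larger constant is possible. The boundary case $p_n/n\to\kappa^*$ is not treated.

The larger range has a price. We require independent sub-Gaussian scores beyond a finite block, at least polynomial growth of $p_n$, and a truncation condition at level $k_n$ rather than $p_n$. The assumptions of Zheng et al. are in a supplement that we have not seen, and we do not claim to cover every design they admit. Finally, $M_n$ and $\sigma_n$ are population quantities, as is $\Theta$ in (1). Estimating $M_n$ accurately enough for a plug-in procedure in the proportional regime is a separate problem.

## Appendix

### A.1 Assumptions and Preliminaries

Below, $c$ and $K$ are positive constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm or the $L^2(P)$ norm.

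**Assumption A.1.** The law of $(T,D,C,Z,X)$ is fixed, and $C$ is independent of $(T,D,Z,X)$. Neither $T$ nor $C$ has an atom in $[0,t_0]$, and $P(\tilde T>t_0)>0$.

**Assumption A.2.** The function $g:\mathbb R\to(0,1)$ is $C^5$, $g'>0$, $\iota$ is bounded, and $\ell''>0$. Moreover, $|\ell^{(l)}(y,t)|\le K\exp[K\{(1-2y)t\}_+]$ for $y\in\{0,1\}$ and $1\le l\le5$.

**Assumption A.3.** The variables $1,Z_1,\dots,Z_L,\varepsilon_1,\dots$ are linearly independent, and $\sup_jE\exp(x_j^2/K)\le2$. For some $k_0$, the block $(x_1,\dots,x_{k_0})$ and the variables $x_{k_0+1},x_{k_0+2},\dots$ are mutually independent.

**Assumption A.4.** There are $k=k_n\to\infty$ and $\epsilon_0>0$ such that $k^3=o(p_n)$ and $1+n\Delta_k=O(n^{-\epsilon_0}\sqrt{p_n})$.

Assumption A.2 holds for the logit, probit and complementary log-log links. For sub-Gaussian $Z$ independent of $X$, Assumption A.3 covers nondegenerate Gaussian curves in any basis. It also covers Karhunen–Loève expansions with independent, uniformly sub-Gaussian standardized scores.

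By passing to subsequences, we assume that $m/n\to\kappa$. Except in Section A.6, $\kappa<\kappa^*$. We use three elementary facts.

First, $x^\top a$ has sub-Gaussian norm at most $K|a|$, so $E|x^\top a|\ge c|a|$. By Cauchy–Schwarz, for $a'$ in a bounded set and $K$ large,
$$E\big\{|x^\top a|\,I(|x^\top a'|\le K)\big\}\ge c|a|\qquad(a\in\ell^2).\tag{4}$$
We combine this with $P(w=1\mid x,T,D)\ge G(t_0)$.

Second, $\partial_\lambda\Psi=-\Psi\dot\Psi$ and $|t|\le|o|+\lambda|\psi(0)|$. For bounded $\lambda$, the function $\Psi$ and its derivatives up to order four are therefore bounded by $Ke^{K|o|}$. This justifies the differentiations under expectations below.

Third, let a map $F$ satisfy $\|J^{-1}\|\,\|F'-J\|\le1/2$ on a ball centered at $\vartheta$ with radius at least $2|J^{-1}F(\vartheta)|$. By contraction, $F$ has a zero within that distance of $\vartheta$. We call this the *Newton argument*.

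Write $\eta=x^\top a_\infty$. The definition of $\Delta_k$ gives $|a_0-a_\infty|^2+|b_0|^2\le K\Delta_k$.

**Lemma A.1.** *The spectrum of $\Theta$ lies in $[c,K]$. Moreover, $\Theta=\operatorname{diag}(\Theta^\circ,\bar\theta I_m)+\mathsf E$ for some $k\times k$ matrix $\Theta^\circ$, with $\|\mathsf E\|_F^2\le K\Delta_k$.*

*Proof.* Both $I_0$ and $\Gamma_0$ have the form $E(\phi VV^\top)$, where $\phi=\iota(\eta)$ or $\phi=\iota(\eta)E\{1/G(T\wedge t_0)\mid x\}$. Their spectra lie in $[c,K]$ by (4). The mean value theorem and Pinsker's inequality give $\|\phi-E(\phi\mid u)\|^2\le K\Delta_k$.

Each of the families $\{x_jx_l:j>k,\ l<j\}$ and $\{x_j^2-1:j>k\}$ is orthogonal, has bounded norms, and is orthogonal to all functions of $u$. By Bessel's inequality, $E(\phi VV^\top)$ is within $K\sqrt{\Delta_k}$ of $\operatorname{diag}\{E(\phi uu^\top),(E\phi)I_m\}$ in Frobenius norm. Inversion and multiplication preserve this bound. ∎

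For $k\le j\le d$, let $\mathcal M_j$ be the sample in which coordinates $j+1,\dots,d$ of every $V_i$ are replaced by independent standard normal variables. The outcomes, the weights and the function $Q$ are unchanged. Thus $\mathcal M_d$ is the actual sample. Write $\bar{\mathsf X}$ for the $n\times d$ design matrix. The next proof follows the decomposition of the sphere used by Litvak et al. (2005) and Rudelson and Vershynin (2009).

**Lemma A.2.** *Fix $R$. In every $\mathcal M_j$, with probability at least $1-Ke^{-cn}$, we have $\|\bar{\mathsf X}\|\le K\sqrt n$, $\max_i\hat W_i\le K$, and $\nabla^2\mathcal L\succeq cnI$ on $\{|\gamma|\le R\}$. The last bound remains true if two subjects are deleted from $\mathcal L$.*

*Proof.* The first bound is standard for independent isotropic sub-Gaussian rows (Vershynin, 2018, Theorem 4.6.1). The second follows from $\hat G(t_0-)\ge n^{-1}\#\{i:\tilde T_i\ge t_0\}$.

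We claim that, for some $\epsilon>0$, every unit vector $v$ has $|V_i^\top v|\ge\epsilon$ for at least $cn$ uncensored subjects. Nets can be used, because
$$\#\{i:|V_i^\top(v-v')|>\epsilon\}\le Kn|v-v'|^2/\epsilon^2.$$

Call $v$ *compressible* if it is within $\varrho$ of a vector with at most $\varrho n$ nonzero entries. For a fixed $v$, the Paley–Zygmund and Hoeffding inequalities give the claim with probability at least $1-e^{-cn}$, with constants not depending on $\varrho$. The compressible vectors have a $3\varrho$-net of size $\exp\{K\varrho\log(1/\varrho)n\}$. A union bound handles them once $\varrho$ is fixed small enough.

For any other $v$, remove the first $k_0$ coordinates and the largest $\varrho n/2$ coordinates. What remains has norm at least $\varrho$ and entries $O(n^{-1/2})$. The Berry–Esseen theorem gives $P(|V^\top v|\le2\epsilon)\le K\epsilon$ for large $n$. Fix $\kappa<\kappa_1<\kappa_2<P(w=1)$. The probability that some point of a $c\epsilon$-net has $\kappa_1n$ such small values is at most
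$$2^n(K\epsilon)^{\kappa_1n}(K/\epsilon)^d,$$
which is below $e^{-n}$ for small $\epsilon$. For $c$ small, every such $v$ then has at most $\kappa_2n$ values below $\epsilon$. This proves the claim.

If $|\gamma|\le R$, at most $KR^2n/R'^2$ subjects have $|V_i^\top\gamma|>R'$. Take $R'$ large, and use $\hat W_i\ge w_i$ and $\min_{y,|t|\le R'}\ell''(y,t)>0$. ∎

### A.2 The Population System

The variational argument below adapts an idea of Montanari et al. (2019) and Koriyama and Bellec (2025).

**Lemma A.3.** *We have $0<\kappa^*\le P(w=1)/2$. For every $k\le\infty$ and $0<h^2<\kappa^*$, the system (3) has exactly one solution.*

*Proof.* The upper bound follows by taking $a=0$. On $\{|\eta|\le K\}$, both events $\{w=1,s=\pm1\}$ have conditional probability at least $c$ given $x$. Since $E_z|t+z|\ge E|z|$, this gives $\kappa^*>0$. With (4), it also gives $E\{w(sx^\top a)_+\}\ge c|a|$.

*Existence.* Minimize $E\{W\ell(Y,u^\top a+rz-v)\}$ over $a$, $r\ge0$ and $v\in L^2(P)$ with $\|v\|\le hr$. The objective is convex and, by Fatou's lemma, weakly lower semicontinuous.

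Since $\ell(Y,t)\ge c(st)_+$, we have $|a|\le K(1+r)$ on a sublevel set. Suppose that $r\to\infty$ on such a set. Divide by $r$ and take a weak limit $(a,v)$. Then $w\{s(u^\top a+z-v)\}_+=0$ with $\|v\|\le h$, which forces $\kappa^*\le h^2$. Sublevel sets are therefore bounded, and a minimizer exists. It has $r>0$, because at $r=0$ the direction $(r,v)=(1,hs)$ has derivative $-hE|\psi(u^\top a)|<0$.

Fix the optimal $(a,r)$. Since $\psi$ has no zero when $w=1$, the norm $\|\lambda\Psi\|$ increases continuously from $0$ to $\infty$ with $\lambda$. Choose $\lambda$ with $\|\lambda\Psi\|=hr$. The function $v=\lambda\Psi$ minimizes $W\ell(Y,u^\top a+rz-v)+v^2/(2\lambda)$ pointwise, so it is optimal. Varying $a$ gives $E(u\Psi)=0$. Rescaling $(r,v)$ gives $E\{\Psi(rz-\lambda\Psi)\}=0$. These equations yield (3).

*Uniqueness.* For a solution put $N=\Psi/\|\Psi\|$ and $t=u^\top a+r(z-hN)$. Then $\Psi=\psi(t)$, $E(uN)=0$ and $E(zN)=h$. For two solutions,
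$$0\le E\{(\Psi_1-\Psi_2)(t_1-t_2)\}=-h\,(r_2\|\Psi_1\|+r_1\|\Psi_2\|)\{1-E(N_1N_2)\}.\tag{5}$$
Hence $N_1=N_2$, and $t_1=t_2$ on $\{w=1\}$. The function $z-hN$ is strictly increasing in $z$. It follows that $r_1=r_2$, $a_1=a_2$ and $\lambda_1=\lambda_2$. ∎

For a general $\vartheta=(\alpha,\rho,\tau)$, evaluate $\Psi$ at $(u^\top a_0+hu^\top\alpha+h\rho z,\ h^2\tau)$ and put
$$F(\vartheta)=\Big(h^{-1}u\Psi,\;h^{-1}z\Psi-\nu,\;\tfrac12(\nu^2-\Psi^2)\Big),\qquad \nu=\rho/\tau .$$
Then (3) reads $EF(\vartheta)=0$, and $\chi=hF(\vartheta_n)$. Since $\partial_\vartheta\Psi=h\dot\Psi f$,
$$\partial_\vartheta F=\dot\Psi ff^\top-\tau^{-1}\mathbf n\mathbf n^\top ,$$
which contains no negative power of $h$. By Gaussian integration by parts, the last two equations of (3) become
$$\tau E\dot\Psi=1,\qquad E\Psi^2=\nu^2.\tag{6}$$

**Lemma A.4.** *At $\vartheta_n$ we have $|\alpha|\le K$, $c\le\rho,\tau\le K$, and $\|J\|+\|J^{-1}\|\le K$. If $\kappa=0$, then*
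$$|\vartheta_n-(0,\rho_*,\tau_*)|=O(h+\sqrt{\Delta_k}/h)=o(1),$$
*where $\tau_*=1/E\iota(\eta)$ and $\rho_*=\tau_*\|\psi(\eta)\|$.*

*Proof.* We first find an approximate zero $\vartheta^*$. If $\kappa>0$, rescale the solution for $(k,h^2)=(\infty,\kappa)$, with $a_\infty$ in place of $a_0$, and truncate its $\alpha$ at $k$. Continuity in $L^2(P)$ and Bessel's inequality give $|EF(\vartheta^*)|\to0$.

If $\kappa=0$, take $\vartheta^*=(0,\rho_*,\tau_*)$. The model gives $E\{u\psi(\eta)\}=0$ and $E\psi'(\eta)=E\iota(\eta)$. Taylor's formula gives $\|E_z\Psi-\psi(\eta)\|=O(h^2+\sqrt{\Delta_k})$. With $h^{-1}E(z\Psi)=\rho E\dot\Psi$, this yields $|EF(\vartheta^*)|=O(h+\sqrt{\Delta_k}/h)$.

By Hölder's inequality, $E\partial_\vartheta F$ is bounded and Lipschitz in operator norm near $\vartheta^*$, uniformly in $n$. At a vector $(v,t\nu,t)$ of the hyperplane $\mathbf n^\perp$, its quadratic form is
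$$E\big[\dot\Psi\{u^\top v+t(\nu z-h\Psi)\}^2\big].$$
On $\{w=1,|u^\top a|\le K,|z|\le1\}$ we have $\dot\Psi\ge c$ and $\partial_z(\nu z-h\Psi)=\nu(1-q)\ge c$. The square root of the form is therefore at least $c|t|$. By (4), it is also at least $c|v|-K|t|$. So the form is uniformly positive on $\mathbf n^\perp$.

The last diagonal entry at $\vartheta^*$ is $-\tau^{-1}E\{(1-q)\Psi^2\}+o(1)\le-c$. By the Courant–Fischer theorem, all eigenvalues have modulus at least $c$. The Newton argument and the uniqueness in Lemma A.3 complete the proof. ∎

### A.3 A Change of Variables for Gaussian Scores

In $\mathcal M_k$ the design is $[U,\Xi]$, where $\Xi$ is an $n\times m$ standard Gaussian matrix independent of all else. Condition on $U$ and on the functions $\psi_i=\hat W_i\ell'(Y_i,\cdot)$. Suppose that more than $d$ subjects are uncensored and that their rows of $U$ have rank $k$. This event has probability tending to one.

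Let $\mathbf z\sim N(0,I_n)$, and build $\Psi_i$ from $\psi_i$ at $(u_i^\top a+rz_i,\lambda)$. The sample version of (3) is
$$\sum_i u_i\Psi_i=0,\qquad \lambda\sum_i z_i\Psi_i=mr,\qquad\lambda^2\sum_i\Psi_i^2=mr^2.\tag{7}$$
These are the stationarity equations of an auxiliary problem of Gordon's type (Thrampoulidis et al., 2018). We link (7) to (2) by a Kac–Rice computation. Maillard et al. (2020) and Asgari et al. (2025) use such computations for empirical risks on the exponential scale, while here the constant factor is needed.

**Lemma A.5.** *For almost every $\mathbf z$, (7) has at most one solution $(\check a,\check r,\check\lambda)$. Write $\hat\gamma=(\hat a,\hat b)$. For every measurable $\varphi\ge0$,*
$$E\{\varphi(\hat a,|\hat b|);\ (2)\text{ is solvable}\}=E\{\varphi(\check a,\check r)\Lambda;\ (7)\text{ is solvable}\},$$
*where $\Lambda=c_mP(\mathsf B=m-1\mid\mathbf z)$ and $c_m\sim\sqrt{4\pi m}$. Given $\mathbf z$, the variable $\mathsf B$ is a sum of independent Bernoulli variables. Its mean is $\sum q_i+O(k)$ and its variance is $\sum q_i(1-q_i)+O(k)$, where $q_i=\check\lambda\dot\Psi_i$.*

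*Proof.* Let $\mathcal O$ be the set of $\mathbf g\in\mathbb R^n$ for which $A=[U,\mathbf g]$ has full column rank on the uncensored rows and $A^\top\psi(Ua+r\mathbf g)=0$ has a solution with $r>0$. This set is open, and the solution is unique and smooth in $\mathbf g$. At the solution put
$$N=\psi/|\psi|,\quad \Pi=I-NN^\top,\quad \mathsf D=\operatorname{diag}(\psi_i'),\quad \mathsf P=\mathsf D-\mathsf DA(A^\top\mathsf DA)^{-1}A^\top\mathsf D.$$
Differentiating $A^\top\psi=0$ gives $d\psi=r\mathsf P\,d\mathbf g$ when $d\mathbf g\perp N$. The derivative $N'$ of $N(\mathbf g)$ therefore satisfies
$$\mathsf K:=\Pi N'\Pi=(r/|\psi|)\,\Pi\mathsf P\Pi\succeq0.$$

*First change of variables.* Let $O(v)$ be an orthogonal matrix with first column $v$, chosen smoothly on the sphere $S^{m-1}$ minus a point. Consider triples $(v,\mathbf g,B)$ with $\mathbf g\in\mathcal O$, $B\in\mathbb R^{n\times(m-1)}$ and $B^\top N=0$. They form a manifold of dimension $nm$, with measure $dv\,d\mathbf g\,dB$. Map a triple to $\Xi=[\mathbf g,B]O(v)^\top$. Then $(a,rv)$ solves (2).

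Almost surely, (2) has at most one solution. Also $\hat b\ne0$ almost surely, since $\hat b=0$ would make the columns of $\Xi$ orthogonal to a fixed nonzero vector. Thus almost every $\Xi$ has one preimage if (2) is solvable, and none otherwise.

Write $O^\top dv=(0,\mathsf w)$. Then
$$(d\Xi)O=[\,d\mathbf g-B\mathsf w,\ \ dB+\mathbf g\mathsf w^\top+B\Omega\,],$$
where $\Omega$ is linear in $\mathsf w$. Call the first column $d\mathbf g_1$. The $\Pi$-component of the second block is $\Pi\,dB$ plus terms linear in $\mathsf w$. Because $N^\top\mathbf g=0$ and $N^\top B=0$, its $N$-component is
$$(dB)^\top N=-B^\top N'(d\mathbf g_1+B\mathsf w).$$
The Jacobian is therefore $\det(B^\top\mathsf KB)$.

For Gaussian $B$ with columns in $N^\perp$, the Cauchy–Binet formula gives $E\det(B^\top\mathsf KB)=(m-1)!\,e_{m-1}(\mathsf K)$. Here $e_{m-1}$ is the elementary symmetric polynomial of the eigenvalues. By the area formula, the left side of the asserted identity equals
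$$|S^{m-1}|\,(2\pi)^{-(m-1)/2}(m-1)!\int_{\mathcal O}\varphi(a,r)\,e_{m-1}(\mathsf K)\,\phi_n(\mathbf g)\,d\mathbf g,$$
where $\phi_n$ is the standard normal density on $\mathbb R^n$.

*Second change of variables.* Put $\mathbf z=\mathbf g+\sqrt mN(\mathbf g)$. Then $(a,r)$ and $\lambda=\sqrt m\,r/|\psi|$ solve (7). The argument in (5), with sums in place of expectations, shows that this map is injective.

Conversely, a solution of (7) gives $\mathbf g=\mathbf z-\lambda\Psi/r\in\mathcal O$, unless the rank condition fails. If it fails, $N$ is the fixed normalized residual vector of the fit on $U$ alone. The equation $\mathbf z^\top N=\sqrt m$ then confines $\mathbf z$ to a null set.

Since $N'=\Pi N'$, the Jacobian of this map is $\det(I+\sqrt m\,\mathsf K)$. Also $|\mathbf z|^2=|\mathbf g|^2+m$. The identity follows, with
$$\Lambda=c_m\frac{e_{m-1}(\lambda\Pi\mathsf P\Pi)}{\det(I+\lambda\Pi\mathsf P\Pi)},\qquad c_m=\frac{|S^{m-1}|\,(m-1)!\,e^{m/2}}{(2\pi m)^{(m-1)/2}}.$$
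Stirling's formula gives $c_m\sim\sqrt{4\pi m}$. The ratio equals $P(\mathsf B=m-1\mid\mathbf z)$ for the success probabilities $\mu_l/(1+\mu_l)$, where $\mu_l$ are the eigenvalues of $\lambda\Pi\mathsf P\Pi$. This matrix differs from $\lambda\mathsf D$ by rank at most $k+3$. Eigenvalue interlacing gives the stated mean and variance. ∎

### A.4 The Limit for Gaussian High-Order Scores

We use two classical results. Under Assumption A.1, uniformly in $t\le t_0$,
$$\frac{G(t)}{\hat G(t-)}-1=\frac1n\sum_l\int_{[0,t)}\frac{dM^C_l(t')}{P(\tilde T\ge t')}+o_p(n^{-1/2})=O_p(n^{-1/2})\tag{8}$$
(Gill, 1980; Lo and Singh, 1986). For a sum $\mathsf B$ of independent Bernoulli variables with variance $v$,
$$\sup_j\big|\sqrt v\,P(\mathsf B=j)-\phi_1\{(j-E\mathsf B)/\sqrt v\}\big|\le K/\sqrt v\tag{9}$$
(Platonov's bound; see Pitman, 1997).

**Proposition A.6.** *The conclusions of Theorem 3.1 hold in $\mathcal M_k$.*

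*Proof.* *Step 1: linearization of (7).* Put $\mathsf c_i=G(\tilde T_i\wedge t_0)/\hat G(\tilde T_i\wedge t_0-)$. Multiplying $\psi$ by $\mathsf c$ replaces $\Psi(o,\lambda)$ by $\mathsf c\Psi(o,\mathsf c\lambda)$. Call the resulting estimating function $F(\vartheta,\mathsf c)$. Then (7) is
$$\hat F(\vartheta):=n^{-1}\sum_i F_i(\vartheta,\mathsf c_i)=0,$$
and $\partial_{\mathsf c}(hF)=(1-q)\Psi f$ at $\mathsf c=1$.

Work on the ball $|\vartheta-\vartheta_n|\le K_n\sqrt{k/m}$, where $K_n\to\infty$ slowly. On this ball, $hu_i^\top\alpha$ changes by $o_p(1)$ uniformly in $i$. The derivatives of $\Psi_i$ are therefore bounded by $\mathcal E_i=K\exp\{K(|u_i^\top a|+|z_i|)\}$, with $a$ from (3). These envelopes have bounded moments of every order. Computing variances entry by entry gives
$$\Big\|\frac1n\sum\mathcal E_i^2u_iu_i^\top\Big\|=O_p(1),\qquad \Big\|\frac1n\sum\mathcal E_i|u_i|u_iu_i^\top\Big\|=O_p(\sqrt k),$$
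and $\|n^{-1}\sum\partial_\vartheta F_i(\vartheta_n,1)-J\|=O_p(k/\sqrt n)$. Hence, uniformly on the ball,
$$\|\partial_\vartheta\hat F-J\|=O_p(K_nk/\sqrt m)=o_p(k^{-1/2}).$$

Expand $\hat F(\vartheta_n)$ in $\mathsf c_i-1$ and insert (8). The kernel of the resulting double sum has mean zero given subject $i$, and its projection on subject $l$ is $\chi^G_l$. After multiplication by $\sqrt m$, the diagonal and degenerate parts are $O_p(\sqrt{k/n})$. Thus
$$\sqrt m\,\hat F(\vartheta_n)=n^{-1/2}\sum_i(\chi_i+\chi_i^G)+o_p(1),$$
which has norm $O_p(\sqrt k)$. By the Newton argument, with probability tending to one (7) has a solution, and
$$\sqrt m(\check\vartheta-\vartheta_n)=-J^{-1}n^{-1/2}\sum_i(\chi_i+\chi_i^G)+o_p(1).$$
Put $\mathsf U(\vartheta)=\{m(\alpha^\top\Theta_{11}\alpha+\bar\theta\rho^2)-M_n\}/\sqrt m$. Since $k/\sqrt m\to0$,
$$\mathsf U(\check\vartheta)=-n^{-1/2}\sum_i\mathbf y^\top(\chi_i+\chi_i^G)+o_p(1).\tag{10}$$

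*Step 2: the weight $\Lambda$.* Let $\mathsf S(\vartheta,\mathsf c)=h^{-1}z\Psi-\rho\dot\Psi$. The second equation of (7) gives
$$\mathsf T_n:=\frac{\sum q_i-m}{\sqrt m}=-\frac{\sqrt m}{\check\nu}\cdot\frac1n\sum_i\mathsf S_i(\check\vartheta,\mathsf c_i).$$
Integration by parts shows that $E_z\mathsf S=0$ for all $(\vartheta,\mathsf c)$, so the derivatives of $\mathsf S$ are centered in $z$ as well. Replacing $\check\vartheta$ by $\vartheta_n$ in the sum therefore costs $O_p(k/\sqrt n+k/\sqrt m)$. Replacing $\mathsf c_i$ by one costs $O_p(n^{-1/2})$. Hence
$$\mathsf T_n=-n^{-1/2}\sum_i\varsigma_i+o_p(1),\qquad \varsigma=(z\Psi-\partial_z\Psi)/\nu.\tag{11}$$

Put $\mathsf b=h^2\tau^2E\dot\Psi^2$. By (6), $1-\mathsf b=\tau E\{\dot\Psi(1-q)\}\ge c$. Further integrations by parts give
$$\operatorname{Var}\varsigma=\nu^{-2}\{E\Psi^2+E(\partial_z\Psi)^2\}=1+\mathsf b,$$
$$E\{(\chi+\chi^G)\varsigma\}=\nu^{-1}E(\Psi\,\partial_z\chi)=(0_k,2\nu,-\nu^2)-\tau J(0_k,0,1).$$
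The last coordinate of $J\mathbf y$ is zero. Consequently
$$\sigma_n^2=\operatorname{Var}\{\mathbf y^\top(\chi+\chi^G)\}-\tfrac12\operatorname{Cov}\{\mathbf y^\top(\chi+\chi^G),\varsigma\}^2.\tag{12}$$

Pass to a subsequence along which these moments converge, with $\sigma_n\to\sigma$, and keep the symbol $\mathsf b$ for its limit. By Lyapunov's theorem, (10) and (11) converge jointly to a centered Gaussian pair $(\mathsf U_\infty,\mathsf T)$. Also $m^{-1}\sum q_i(1-q_i)\to1-\mathsf b$ in probability. By (9), jointly with this pair,
$$\Lambda\xrightarrow{d}\Lambda_\infty=\sqrt{\frac2{1-\mathsf b}}\exp\Big\{-\frac{\mathsf T^2}{2(1-\mathsf b)}\Big\}.$$
Since $\operatorname{Var}\mathsf T=1+\mathsf b$, we have $E\Lambda_\infty=1$. Weighting by $\Lambda_\infty$ changes the variance of $\mathsf T$ to $(1-\mathsf b^2)/2$. It leaves the law of $\mathsf U_\infty$ given $\mathsf T$ unchanged. By (12), the weighted law of $\mathsf U_\infty$ is $N(0,\sigma^2)$.

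*Step 3: return to (2).* The function $\mathsf U$ depends only on $(a,r)$. Let $\hat{\mathsf U}$ be its value at $(\hat a,|\hat b|)$. For bounded continuous $\varphi\ge0$, Lemma A.5 and Fatou's lemma give
$$\liminf E\{\varphi(\hat{\mathsf U});\ (2)\text{ is solvable}\}\ge E\varphi(\sigma z).$$
The choice $\varphi=1$ shows that (2) is solvable with probability tending to one. Applying the bound also to $\sup\varphi-\varphi$ gives $\hat{\mathsf U}\xrightarrow{d}N(0,\sigma^2)$. In particular, $|\hat a-a_0|+|\hat b|=O_p(h)$.

Given $(\hat a,|\hat b|)$, the direction of $\hat b$ is uniform. Expanding $Q_n$ with Lemma A.1 gives
$$Q_n-M_n-\sqrt m\,\hat{\mathsf U}=O_p\big(\sqrt{n\Delta_k}+n\Delta_k\big)=o_p(\sqrt m).$$

*Step 4: bounds on $\sigma_n$.* The upper bound follows from Lemma A.4.

Suppose that $\kappa=0$. Then $J$ is asymptotically block diagonal, with lower block $\tau^{-1}\begin{pmatrix}0&\nu\\\nu&-\nu^2\end{pmatrix}$. Hence $\mathbf y=2\bar\theta\rho\tau(0_k,1,1/\nu)+o(1)$, and $\mathbf y^\top(\chi+\chi^G)$ converges in $L^2(P)$ to $2\bar\theta\rho_*\tau_*z\psi(\eta)$. Since $\bar\theta\rho_*^2=\omega$, we obtain $\sigma_n^2\to4\omega^2-2\omega^2=2\omega^2$.

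Suppose that $\kappa>0$. By (12) and Cauchy–Schwarz,
$$\sigma_n^2\ge\tfrac12(1-\mathsf b)\,E\operatorname{Var}_z(\mathbf y^\top\chi).$$
When $w=1$, the functions $1,\Psi,z\Psi,\Psi^2$ of $z$ are linearly independent. To see this, let $sz\to-\infty$. Then $\Psi\to0$ and $z\Psi\to0$, because $\ell$ is convex and nonnegative. A linear relation therefore has no constant term. Dividing it by $\Psi\neq0$ and taking the same limit removes the other terms.

By compactness, the covariance matrix in $z$ of $(\Psi,z\Psi,\Psi^2)$ is at least $cI$ on $\{w=1,|u^\top a|\le K\}$. Now (4) gives $\sigma_n^2\ge c|\mathbf y|^2$, and $|\mathbf y|\ge c$ by Lemma A.4. ∎

### A.5 Non-Gaussian Scores: Proofs of Theorem 3.1 and Corollary 3.3

We use Lindeberg's replacement method on whole columns, together with leave-one-out expansions of the kind introduced by El Karoui et al. (2013).

Write $A\prec B$ or $A=O_\prec(B)$ if $P(|A|>n^\epsilon B)=O(n^{-l})$ for all $\epsilon,l>0$, uniformly in the indices involved. An event holds *with overwhelming probability* if its complement has probability $O(n^{-l})$ for all $l$. If $A\prec B$, $EA^2\le n^K$, and $B\ge n^{-K}$ is measurable with respect to a $\sigma$-field $\mathcal G$, then $E(|A|\mid\mathcal G)\prec B$. Products and powers of $n$-vectors are taken coordinatewise.

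Fix $R$ so large that $|\gamma|\ge R-2$ implies $Q(\gamma)\ge M_n+n$. Let $\hat\gamma_{[j]}$ be the least-norm minimizer of $\mathcal L$ over $\{|\gamma|\le R\}$ in $\mathcal M_j$. Put $\mathsf U_j=\{Q(\hat\gamma_{[j]})-M_n\}/\sqrt m$.

**Proposition A.7.** *For every smooth, compactly supported $\varphi$ and every $\epsilon>0$,*
$$|E\varphi(\mathsf U_d)-E\varphi(\mathsf U_k)|=O\{n^{\epsilon}(1+n\Delta_k)/\sqrt m\}.$$

*Proof.* Fix $k<j\le d$. The samples $\mathcal M_j$ and $\mathcal M_{j-1}$ differ only in column $j$, which we call $\zeta$ in either case. Let $\mathsf X$ be the matrix of the other columns, with rows $\mathsf x_i$. Let $\mathcal G$ be generated by $\mathsf X$ and all $(O_i,C_i)$.

*Step 1: the conditional law of $\zeta$.* Given $\mathcal G$, the $\zeta_i$ are independent. In $\mathcal M_j$, let $\mathcal K_{ij}$ be the Kullback–Leibler divergence of the conditional law of $\zeta_i$ from the law of $x_j$. Independence of the scores and the chain rule for mutual information give $\sum_{j>k}E\mathcal K_{ij}\le\mathcal I_k$.

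The entropy inequality $E_{P_1}\phi\le\mathrm{KL}(P_1\|P_0)+\log E_{P_0}e^{\phi}$, applied to multiples of $x_j$ and $x_j^2-1$, gives
$$|E(\zeta_i\mid\mathcal G)|\le K\mathcal K_{ij}^{1/2},\qquad |E(\zeta_i^2\mid\mathcal G)-1|\le K(\mathcal K_{ij}^{1/2}+\mathcal K_{ij}).\tag{13}$$
These bounds hold trivially in $\mathcal M_{j-1}$. Define
$$\mathcal D=\mathcal D_j=m^{-1}+\sum_i\mathcal K_{ij}+n|\mathsf E_{j\cdot}|^2+n\gamma_{0j}^2 .$$
Then $\sum_jE\mathcal D_j\le K(1+n\Delta_k)$, and $|E(\zeta\mid\mathcal G)|^2\le K\mathcal D$.

Let $\zeta^\circ=\zeta-E(\zeta\mid\mathcal G)$. Every conditional moment of $\zeta_i$ is $O_\prec(1)$. For $\mathcal G$-measurable $a$ and $M$, the moment inequalities of Whittle (1960) for linear and quadratic forms give
$$a^\top\zeta^\circ\prec|a|,\qquad \zeta^{\circ\top}M\zeta^\circ-E(\zeta^{\circ\top}M\zeta^\circ\mid\mathcal G)\prec\|M\|_F.\tag{14}$$

*Step 2: the fit without column $j$.* Let $\tilde\gamma$ minimize $\mathcal L$ over the ball subject to $\gamma_j=0$. It is $\mathcal G$-measurable. Let $t$ be its vector of linear predictors, and evaluate $\psi,\psi',\dots$ at $t$. Put
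$$\mathsf D=\operatorname{diag}\psi',\quad H=\mathsf X^\top\mathsf D\mathsf X,\quad \mathsf R=I-\mathsf XH^{-1}\mathsf X^\top\mathsf D,\quad e=\Theta(\tilde\gamma-\gamma_0),\quad v=\mathsf XH^{-1}e_{-j}.$$
Lemma A.1 gives $ne_j^2\le K\mathcal D$, and Lemma A.2 gives $|v|\prec n^{-1/2}$. We claim that
$$\max_{i,\ l\le4}\ \sup_{|o|\le1}|\psi_i^{(l)}(t_i+o)|\prec1,\qquad\|\mathsf R\|\prec1,\qquad|v|_\infty\prec n^{-1}.\tag{15}$$

Let a superscript $(i)$ indicate that the $i$th term is deleted from $\mathcal L$, with the other weights kept. Given the other subjects, the vector of those weights takes only $O(n)$ values, because it depends on subject $i$ only through a rank and a censoring indicator. Let $a$ be any vector computed from the other subjects and their weights. A union bound gives, with overwhelming probability,
$$|\mathsf x_i^\top a|\le(\log n)^{2/3}|a|.\tag{16}$$

Including a term in an objective cannot increase the value of that term at the minimizer. So $s_it_i\le s_it_i^{(i)}\le R(\log n)^{2/3}$ for uncensored $i$. Assumption A.2 and Lemma A.2 now give the first two bounds in (15). The same one-sided bound holds for $t_l^{(i)}$, $l\ne i$, by deleting two terms.

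Strong convexity gives $|\tilde\gamma-\tilde\gamma^{(i)}|\prec n^{-1/2}$. Thus the differences $\mathsf d_l=\psi_l'(t_l)-\psi_l'(t_l^{(i)})$ satisfy $\sum_{l\ne i}\mathsf d_l^2\prec1$. With $\mathbf h=(H^{(i)})^{-1}\mathsf x_i$, expanding $\mathbf h^\top HH^{-1}e_{-j}$ gives
$$\mathbf h^\top e_{-j}=(1+\psi_i'\,\mathsf x_i^\top\mathbf h)\,v_i+\sum_{l\ne i}\mathsf d_l\,(\mathsf x_l^\top\mathbf h)\,v_l.$$
By (16), $\mathsf x_l^\top\mathbf h\prec n^{-1/2}$ and $\mathbf h^\top e^{(i)}_{-j}\prec n^{-1}$. Also $|\mathbf h|\,|e-e^{(i)}|\prec n^{-1}$. The left side is therefore $O_\prec(n^{-1})$, and by Cauchy–Schwarz so is the sum. The coefficient of $v_i$ is at least one, which proves (15).

*Step 3: restoring the column.* Let $\delta$ be the full constrained minimizer minus $\tilde\gamma$. The change in $Q$ is
$$\delta Q=2ne^\top\delta+n\,\delta^\top\Theta\delta.$$
Assume for now that $\mathcal D\le n^{1/2-\epsilon}$, where $\epsilon<1/2$. The two optimality conditions and strong convexity give
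$$|\delta|\le K|\psi^\top\zeta|/n\prec\sqrt{(1+\mathcal D)/n}.$$
If $|\tilde\gamma|>R-1$, then $\varphi(\mathsf U_j)=\varphi(\mathsf U_{j-1})=0$ with overwhelming probability. We may therefore assume that $|\tilde\gamma|\le R-1$, so that both minimizers are interior.

List coordinate $j$ last, and define
$$y=\mathsf R\zeta,\qquad S=y^\top\mathsf Dy,\qquad \mathbf d=(-H^{-1}\mathsf X^\top\mathsf D\zeta,\,1),$$
$$A=\psi^\top\zeta/\sqrt n,\qquad B=\sqrt n\,e^\top\mathbf d=\sqrt n\,e_j-\sqrt n\,(\mathsf Dv)^\top\zeta,\qquad \bar A=-nA/S,\qquad\varpi=\bar A/\sqrt n .$$
Then $\bar{\mathsf X}\mathbf d=y$ and $S\ge cn$. Put $\mathcal N(o)=\psi(t+o)-\psi-\mathsf Do$. Block inversion of the Hessian turns the score equation into
$$\delta=\varpi\mathbf d-\mathcal A\,\mathcal N(\bar{\mathsf X}\delta),\qquad \mathcal A=\begin{pmatrix}H^{-1}\mathsf X^\top\\0\end{pmatrix}+\frac{\mathbf dy^\top}{S},\qquad\|\mathcal A\|\prec n^{-1/2}.\tag{17}$$

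By (14) and (15), we have $|A|,|B|,|y|_\infty\prec\sqrt{1+\mathcal D}$, $|\mathbf d|\prec1$ and $|y^2|\prec\sqrt n$. In particular, $|\varpi y|_\infty\le1$ with overwhelming probability. The gradient at $\tilde\gamma+\varpi\mathbf d$ is $\bar{\mathsf X}^\top\mathcal N(\varpi y)$, which has norm $O_\prec(1+\mathcal D)$. Strong convexity gives
$$|\delta-\varpi\mathbf d|\prec(1+\mathcal D)/n,\qquad \delta Q\prec1+\mathcal D.\tag{18}$$

*Step 4: a finer expansion when $\mathcal D\le1$.* By (18), $\bar{\mathsf X}\delta=\varpi y+y_1$ with $|y_1|\prec n^{-1/2}$. Hence $|\bar{\mathsf X}\delta|_\infty\prec n^{-1/2}$ and $|\bar{\mathsf X}\delta|\prec1$. Taylor's formula gives $|\mathcal N(\bar{\mathsf X}\delta)-\frac12\varpi^2\psi''y^2|\prec n^{-1}$. Put $\mathbf d_2=-\frac12\mathcal A(\psi''y^2)$ and $y_2=\bar{\mathsf X}\mathbf d_2$. By (17),
$$|\delta-\varpi\mathbf d-\varpi^2\mathbf d_2|\prec n^{-3/2},\qquad|y_1-\varpi^2y_2|\prec n^{-1}.$$
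Expanding one order further and using Cauchy–Schwarz gives, in the $\ell^1$ norm,
$$\Big|\mathcal N(\bar{\mathsf X}\delta)-\tfrac12\varpi^2\psi''y^2-\varpi^3\big(\psi''yy_2+\tfrac16\psi'''y^3\big)\Big|_1\prec n^{-1}.$$
We pair this with $\mathcal A^\top e=v+By/(\sqrt nS)$. The two terms have sup norms $O_\prec(n^{-1})$ and $O_\prec(n^{-3/2})$. This yields
$$\begin{aligned}\delta Q={}&2\bar AB+\bar A^2\{\mathbf d^\top\Theta\mathbf d-v^\top(\psi''y^2)\}-n^{-1/2}\bar A^2B\,\frac{y^\top(\psi''y^2)}{S}\\&+n^{-1/2}\bar A^3\big\{2\mathbf d^\top\Theta\mathbf d_2-v^\top(2\psi''yy_2+\tfrac13\psi'''y^3)\big\}+O_\prec(n^{-1}).\end{aligned}\tag{19}$$

Let $M$ denote a generic $\mathcal G$-measurable matrix with $\|M\|\prec1$. Call $n^{-1}\zeta^\top M\zeta$ a *quadratic coefficient*, and call $n^{-1}(M\zeta)^\top y^2$ a *cubic coefficient*. The off-diagonal part of row $j$ of $\Theta$ has norm at most $n^{-1/2}$. It contributes $O_\prec(n^{-1})$ to (19) through $\mathbf d^\top\Theta\mathbf d$ and $\mathbf d^\top\Theta\mathbf d_2$, so we drop it there. By (15), the following then hold.

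- The quantities $S/n$, $v^\top(\psi''y^2)$ and $\mathbf d^\top\Theta\mathbf d-\Theta_{jj}$ are quadratic coefficients.
- The quantities $n^{-1}y^\top(\psi''y^2)$ and $v^\top(\psi'''y^3)$ are cubic coefficients.
- So are $(v\psi''y)^\top\mathsf XH^{-1}\mathsf X^\top(\psi''y^2)$ and $\mathbf d_{-j}^\top\Theta_{-j,-j}H^{-1}\mathsf X^\top(\psi''y^2)$.

After substituting the formula for $\mathcal A$, these are the only coefficients in (19).

By (13) and (14), $\mathsf q=n^{-1}(\zeta^\top M\zeta-\operatorname{tr}M)\prec n^{-1/2}$. Expand (19) in these deviations, using $S/n\ge c$. We obtain
$$\delta Q=P_0(A,B)+\sum_lP_l(A,B)\,\mathsf q_l+n^{-1/2}\sum_l\tilde P_l(A,B)\,\mathsf f_l+O_\prec(n^{-1}).\tag{20}$$
The sums have a bounded number of terms. The $P_l$ are homogeneous quadratics, the $\tilde P_l$ are homogeneous cubics, and the $\mathsf f_l$ are cubic coefficients. The coefficients of these polynomials are $O_\prec(1)$, $\mathcal G$-measurable, and the same in both samples.

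*Step 5: conditional moments.* All expectations in this step are given $\mathcal G$. We discard a $\mathcal G$-measurable event of negligible probability so that all coefficients are polynomially bounded. Each of $A$ and $B$ is a mean of size $O_\prec(\sqrt{\mathcal D})$ plus a form $a^\top\zeta^\circ$ with $|a|_\infty\prec n^{-1/2}$. By (13), $\sum_i(\operatorname{Var}\zeta_i-1)^2\le K\mathcal D$. Recall that $\mathcal D\ge1/m\ge1/n$.

Let $(A_0,B_0)$ be centered Gaussian, with covariance equal to the Gram matrix of the two vectors $a$. Put $\mathsf m_l=EP_0(A_0,B_0)^l$. The second moments of $(A,B)$ differ from those of $(A_0,B_0)$ by $O_\prec(\mathcal D+\sqrt{\mathcal D/n})$. The third and fourth cumulants of $(A,B)$ are $O_\prec(n^{-1/2})$. Hence
$$EP_0=\mathsf m_1+O_\prec(\mathcal D),\qquad EP_0^2=\mathsf m_2+O_\prec(\sqrt{\mathcal D}),\qquad E\tilde P_l\prec\sqrt{\mathcal D}.$$

For the first sum in (20), take $M$ symmetric. Up to $O_\prec(\sqrt{\mathcal D/n})$, the variable $\mathsf q$ equals $n^{-1}\zeta^{\circ\top}M\zeta^\circ$ minus its mean. Let $\Sigma=\operatorname{Cov}\zeta$, and let $\kappa_{4i}$ be the fourth cumulant of $\zeta_i$. For any two of the vectors $a$,
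$$\operatorname{Cov}\{(a_1^\top\zeta^\circ)(a_2^\top\zeta^\circ),\ \zeta^{\circ\top}M\zeta^\circ\}=2a_1^\top\Sigma M\Sigma a_2+\sum_i\kappa_{4i}a_{1i}a_{2i}M_{ii}\prec1.$$
Therefore $E(P_l\mathsf q_l)\prec n^{-1}+\sqrt{\mathcal D/n}\prec\mathcal D$.

For the second sum, $|y|_\infty$ and $|M\zeta|_\infty$ are $O_\prec(1)$. Direct differentiation in $\zeta$ gives
$$\mathsf f_l\prec1,\qquad|\nabla\mathsf f_l|\prec n^{-1/2},\qquad|\partial_i^2\mathsf f_l|+|\partial_i^3\mathsf f_l|\prec n^{-1}.$$
The Efron–Stein inequality then gives $\operatorname{Var}\mathsf f_l\prec n^{-1}$. Thus $n^{-1/2}E(\tilde P_l\mathsf f_l)\prec\sqrt{\mathcal D/n}\prec\mathcal D$. This is where skewness drops out: it changes $E\mathsf f_l$, but $\mathsf f_l$ is nearly constant and multiplies an odd polynomial.

In both samples, therefore,
$$E\,\delta Q=\mathsf m_1+O_\prec(\mathcal D),\qquad E(\delta Q)^2=\mathsf m_2+O_\prec(\sqrt{\mathcal D}),\qquad E|\delta Q|^3\prec1.$$

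*Step 6: summation.* Expand $\varphi$ to second order around $\{Q(\tilde\gamma)-M_n\}/\sqrt m$. On $\{\mathcal D\le1\}$,
$$E\{\varphi(\mathsf U_j)-\varphi(\mathsf U_{j-1})\mid\mathcal G\}\prec\frac{\mathcal D}{\sqrt m}+\frac{\sqrt{\mathcal D}}m+\frac1{m^{3/2}}\le\frac{3\mathcal D}{\sqrt m}.$$
On $\{1<\mathcal D\le n^{1/2-\epsilon}\}$, a bound of the same order follows from (18). On the remaining event, boundedness of $\varphi$ gives the bound $Kn^\epsilon\mathcal D/\sqrt m$. Take expectations and sum over $j$. ∎

*Proof of Theorem 3.1.* In $\mathcal M_k$, Proposition A.6 shows that the solution of (2) lies inside the ball with probability tending to one. Hence $\mathsf U_k/\sigma_n\xrightarrow{d}N(0,1)$. Proposition A.7 with $\epsilon<\epsilon_0$ transfers this limit to $\mathsf U_d$.

By the choice of $R$, the minimizer $\hat\gamma_{[d]}$ is then interior with probability tending to one. It therefore solves (2), and it is the only solution by convexity and Lemma A.2. Finally, $m/d\to1$. ∎

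*Proof of Corollary 3.3.* The limit of $\sigma_n^2$ was found in Proposition A.6. Lemma A.4 gives $|a-a_\infty|=O(h^2+\sqrt{\Delta_k})$ and $m|\alpha|^2=O(mh^2+n\Delta_k)$.

Expand the expectations in (6) around $(\eta,0)$. The terms linear in $z$ have mean zero, so $\rho^2=\rho_*^2+O(h^2+\sqrt{\Delta_k})$. Since $m\sqrt{\Delta_k}\le m^2/n+n\Delta_k$, we obtain $M_n=\omega m+O(m^2/n+n\Delta_k)$. Both $k$ and $n\Delta_k$ are $o(\sqrt d)$. ∎

### A.6 Proof of Theorem 3.2

Choose a finitely supported $a$ and $\tau_0>0$ such that $E[w\{s(x^\top a+z)+2\tau_0\}_+^2]<\kappa$. Let $\Xi$ be the last $m$ columns of the design, with rows $\xi_i$. Put $t_i(b)=s_i(u_i^\top a+\xi_i^\top b)$.

*Step 1: separation in $\mathcal M_k$.* We use the following form of Gordon's (1985) inequality. For a standard Gaussian $\Xi$, a compact subset $\mathcal Z$ of the unit sphere, and a fixed vector $o$,
$$E\min_{v\in\mathcal Z}\{|\Xi^\top v|-o^\top v\}\ge\sqrt{m-1}-E\max_{v\in\mathcal Z}(\mathbf z+o)^\top v.$$
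Apply it conditionally, to the rows $s_i\xi_i$, with $o_i=s_iu_i^\top a+2\tau_0$. Let $\mathcal Z$ consist of the nonnegative unit vectors supported on the uncensored subjects. The right side exceeds $c\sqrt n$ with probability tending to one. By Gaussian concentration, the minimum is then positive with probability tending to one.

The minimax theorem gives a vector $b$ with $|b|\le1$ and $t_i(b)\le-2\tau_0$ for all uncensored $i$. The shortest such vector has a rotation-invariant law. With probability tending to one, it therefore lies in
$$\mathcal B=\{b:|b|\le1,\ |b|_\infty\le\epsilon_n\},\qquad \epsilon_n=n^{-1/2}\log n.$$

*Step 2: approximate separation in $\mathcal M_d$.* We use the soft-minimum form of Lindeberg's method (Chatterjee, 2005). Let $\phi$ be smooth, convex and nondecreasing, with bounded second and third derivatives, such that $(t+\tau_0)_+^2\le\phi(t)\le(t+2\tau_0)_+^2$. Put $\mathcal H(b)=\sum_i w_i\phi\{t_i(b)\}$.

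Let $\mathcal B_\epsilon\subset\mathcal B$ be an $\epsilon$-net with at most $(3/\epsilon)^m$ points. In $\mathcal M_k$, Step 1 gives $E\min_{\mathcal B_\epsilon}\mathcal H\le K\epsilon^2n+o(n)$. For fixed $A>0$, the soft minimum $-A^{-1}\log\sum_{\mathcal B_\epsilon}e^{-A\mathcal H}$ is within $A^{-1}m\log(3/\epsilon)$ of this minimum.

For $l\le3$, the $l$th derivative of the soft minimum in an entry of row $i$ is bounded by $K_A\epsilon_n^l\langle1+\phi'(t_i)^3\rangle$, where $\langle\cdot\rangle$ is the Gibbs average. The function $\phi'$ increases and $e^{-A\phi}$ decreases. By Chebyshev's association inequality, deleting the $i$th term of $\mathcal H$ can only increase this average. The Gibbs measure is then independent of subject $i$, so the average has bounded moments.

Replace the entries one at a time, taking the columns from last to first. By (13) and Hölder's inequality, the first two conditional moments of an entry differ from the Gaussian ones by at most $K(E\mathcal K_{ij})^{1/2}$ and $K(E\mathcal K_{ij})^{1/4}$ in $L^2(P)$. The expected soft minimum therefore changes in total by
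$$O\big(n^{3/2}\epsilon_n\mathcal I_k^{1/2}+n^2\epsilon_n^2\mathcal I_k^{1/4}+n^2\epsilon_n^3\big)=o(n),$$
since $\mathcal I_k=O(n^{-1/2})$. Let $n\to\infty$, then $A\to\infty$, and then $\epsilon\to0$. We obtain $\min_{\mathcal B}\mathcal H=o_p(n)$ in the actual sample.

*Step 3: no solution.* Suppose that (2) has a solution. Its normalized residual vector $v$ is a unit vector supported on the uncensored subjects, with $s_iv_i\ge0$ and $\bar{\mathsf X}^\top v=0$. For the minimizer $b$ of Step 2,
$$\tau_0|v|_1=\sum_i|v_i|\{t_i(b)+\tau_0\}\le\mathcal H(b)^{1/2}=o_p(\sqrt n).$$
For every fixed $\varrho$, the vector $v$ is therefore compressible, outside an event of vanishing probability.

The matrix $\Xi^\top$ has $m\asymp n$ independent isotropic sub-Gaussian rows. The argument for compressible vectors in Lemma A.2 shows that, for small $\varrho$, its kernel contains no compressible unit vector with probability tending to one. This contradicts $\Xi^\top v=0$. ∎
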